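# Forward-Order Training of Residual Networks by Adjoint Replay, with an Optimal Number of Passes under Subquadratic Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward gradient descent trains a network on a one-way pipeline without storing activations, but its variance grows with the number of parameters. We show that residual networks can avoid this cost if each block may apply its own transposed Jacobian and the last worker may return vectors to the first. Our method, adjoint replay, visits the blocks only in forward order and inverts none of them. In $q+1$ passes carrying $O(q)$ vectors, it computes exactly the part of the gradient that crosses fewer than $q$ residual branches. If the branch Jacobian norms sum to at most $\Lambda$, error $\varepsilon$ relative to the output gradient takes $O(\Lambda+\log(1/\varepsilon))$ passes, at any width and depth. A randomized version is unbiased. Under the same bound and smoothness and boundedness assumptions, it attains the mini-batch SGD rate on a full pipeline with no staleness. We also prove a converse for protocols in which each block of width $n$ sends $o(n^2)$ bits. On Gaussian-initialized residual networks, none has asymptotically smaller mean squared error in the same number of passes. In the worst case, the pass count of adjoint replay is optimal up to a constant factor.

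## 1 Introduction

A device that learns from its own data often has enough memory to run a network but too little to train it. Backpropagation visits the layers in reverse, so it has to keep or rebuild their activations. On a pipeline of workers, it also sends a second stream of messages against the flow of the data.

Forward gradient descent (FGD) [2, 3] replaces the backward pass with one random directional derivative. Zhao, Zhang, Huo and Gu [1] pipelined this method. In their AsyncFGD, $K$ workers process different samples at once, messages move forward, and the last worker broadcasts a scalar. Their work asks whether learning needs stored activations and a backward phase at all.

Their answer has a cost. For $d$ parameters, the noise term in their convergence bound carries the factor $(d+4)(K+K^4)$, and they name this variance as the main reason for the accuracy gap to backpropagation. The evident ways to remove it on a one-way pipeline are expensive. One can carry a full Jacobian, which takes $n$ tangents at width $n$. One can also move the gradient back by one layer per trip around the pipeline, which takes $L$ passes at depth $L$.

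We show that in a residual network the cost depends on the length of the paths that carry the gradient. The idea is that a suffix sum equals a total minus a prefix sum. One pass finds the total, and later passes regenerate the suffix sums in forward order. Iterating this gives *adjoint replay*, which uses transposed Jacobians inside a block but never visits the blocks in reverse. We prove three things.

1. **Computation.** On every network, $q$ passes followed by an update pass give the exact contribution of all paths with fewer than $q$ branches (Theorem 4.1).
2. **Training.** Suppose that path contributions decay geometrically, as they do when the branch norms have a bounded sum. Under smoothness and boundedness assumptions, a pipeline of $K$ workers then attains the rate of SGD with batch size $K$ (Theorem 5.5). The factors $d$ and $K^4$ disappear.
3. **Optimality.** On wide Gaussian-initialized networks, longer paths are asymptotically unpredictable for every forward protocol that sends $o(n^2)$ bits per block. Adjoint replay therefore has the smallest limiting error, including the constant, for each number of passes (Theorem 6.1).

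## 2 Related Works

### 2.1 Gradients without a Backward Pass

Ren et al. [4] reduce the variance of FGD by perturbing activations and adding local losses. Qin and Huang [5] differentiate the head exactly, which leaves a variance that scales with the size of the trunk. Panchal et al. [6] find that checkpointed backpropagation [7] outperforms the forward-mode methods they test. Moonwalk [8] propagates gradients forward through inverse Jacobians. Its purely forward version first obtains the input gradient with one tangent per input coordinate.

Our algorithm combines two earlier ideas. Veit et al. [9] viewed a residual network as a collection of paths and observed that short paths carry the gradient. Highway backpropagation [10] computes the same truncated path sums as we do, using stored activations and backward cumulative sums. The second idea, subtracting from a known total while replaying a computation, underlies path replay in differentiable rendering [11]. Our contributions are the nested replay that produces every order of the path expansion in forward order, the resulting pipeline, and the proof of optimality.

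### 2.2 Pipelines and Communication Rounds

GPipe [12] accepts idle time to keep updates synchronous, while PipeDream [13] accepts stale gradients. Reversible networks [14], the adjoint method for neural ODEs [15] and the PETRA pipeline [16] save activation memory by running the network backward. All of these process layers in reverse order.

Our lower bound follows the round-by-round strategy used for pointer chasing [17, 18]. We replace pointers by Gaussian vectors and measure progress in Wasserstein distance.

## 3 Preliminaries

**Residual networks.** For a sample $\xi=(x,y)$, let
$$h_0=F_0(x;w_0),\qquad h_l=h_{l-1}+F_l(h_{l-1};w_l)\in\mathbb R^n,\quad l=1,\dots,L.$$
Any chain of equal-width layers can be written this way. A head computes the loss $f_\xi(w)$ from $h_L$ and $y$. It also computes its own weight gradient and $g=\nabla_{h_L}f_\xi$.

Put $A_l=\partial F_l/\partial h$, $J_l=I+A_l$ and $B_l=\partial F_l/\partial w_l$. The *adjoint* at block $l$ is
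$$\delta_l=J_{l+1}^\top\cdots J_L^\top g,\qquad\text{and}\qquad \nabla_{w_l}f_\xi=B_l^\top\delta_l .$$
A *block operation* evaluates $F_l$, or multiplies a vector by $A_l^\top$ or $B_l^\top$, at the activation currently entering the block. Unmarked norms are Euclidean or operator norms.

**Paths.** For $P=\{i_1<\dots<i_j\}$, let $X_P=A_{i_1}^\top\cdots A_{i_j}^\top g$, with $X_\emptyset=g$. Define
$$\pi_l^j=\sum_{P\subseteq(l,L],\ |P|=j}X_P,\qquad \delta_l^q=\sum_{j<q}\pi_l^j .$$
Expanding the product of Jacobians gives $\delta_l=\sum_j\pi_l^j$, so $\delta_l^q=\delta_l$ for $q>L$.

**Gaussian networks.** A *Gaussian network* has $F_l(h)=a_lW_l\phi_l(h)$, a fixed $h_0$, and loss $\langle g,h_L\rangle$. The entries of $W_1,\dots,W_L$ and $g$ are independent $N(0,1/n)$. The scales $a_l\ge0$ and the maps $\phi_l:\mathbb R^n\to\mathbb R^n$ are fixed, and each $\phi_l$ has Jacobians of norm at most one. Examples are tanh and ReLU, with a fixed convention at zero. We write $D_l$ for the Jacobian of $\phi_l$ at $h_{l-1}$, so that $A_l=a_lW_lD_l$.

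**Lemma 3.1.** *The following hold at every width and depth.*

*(i) If $\sum_i\|A_i\|\le\Lambda$, then $\|\pi_l^j\|\le\|g\|\Lambda^j/j!$. For integers $q\ge\max\{1,2\Lambda\}$,*
$$\|\delta_l-\delta_l^q\|\le2(e\Lambda/q)^q\|g\|.$$

*(ii) In a Gaussian network with $\lambda=\sum_ia_i^2$,*
$$\mathbb E\|\delta_l-\delta_l^q\|^2\le\sum_{j\ge q}\lambda^j/j!.$$

Part (i) covers uniformly Lipschitz branches scaled by $1/L$. Part (ii) covers the scale $1/\sqrt L$ at initialization.

## 4 Adjoint Replay

### 4.1 Removing the Backward Dependency

Grouping the nonempty paths by their first block gives
$$\delta_l^1=g,\qquad \delta_l^j=g+\sum_{i>l}A_i^\top\delta_i^{j-1}\quad(j\ge2).\tag{1}$$
Subtracting consecutive instances yields
$$\delta_l^j=\delta_{l-1}^j-A_l^\top\delta_l^{j-1},\qquad\delta_L^j=g.\tag{2}$$

Recursion (2) is explicit in increasing $l$, because order $j$ needs only order $j-1$ at the same block. The missing data are the starting values $s_j=\delta_0^j$. An error in $s_j$ shifts order $j$ by the same vector at every block. One pass can therefore read this error at the output and remove it.

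**Algorithm 1: Adjoint replay of order $q$**

```
for j = 1, ..., q+1:                        # forward passes
    h ← F_0(x);  v_i ← s_i for all i < j
    if j ≤ q:  v_j ← 0   else:  output B_0ᵀ v_q
    for l = 1, ..., L:
        for i = 2, ..., min(j,q):           # in increasing order
            v_i ← v_i − A_lᵀ v_{i−1}
        if j = q+1:  output B_lᵀ v_q
        h ← h + F_l(h)
    if j ≤ q:  s_j ← g − v_j;  send ξ, s_1, ..., s_j to the first block
```

We call the first $q$ passes *rounds* and the last one the *update pass*.

**Theorem 4.1.** *For every residual network, after block $l$ of the update pass, $v_i=\delta_l^i$ for all $i\le q$. The state passed between blocks consists of the sample and at most $2q+1$ vectors in $\mathbb R^n$. Each block performs at most $q+1$ block operations per pass and keeps no activation between passes.*

**Finite precision.** In fixed-point arithmetic, each subtracted term is bit for bit a term that entered the total, so cancellation causes no loss. Exact arithmetic plays a similar role in [19]. If $\sum_l\|A_l\|\le\Lambda$ and $\|g\|\le1$, then $O(\Lambda+\log(nL/\varepsilon))$ bits per coordinate of $s_i$ and $v_i$ keep the rounding error below $\varepsilon\le1/2$ (Appendix C).

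**Constant memory.** A block with $\|A_l\|\le1/4$ can apply $J_l^{-\top}$ by a Neumann series. If we allow this operation, a shooting method trades extra passes for less memory.

**Proposition 4.2.** *Let known bounds $a_l\ge\|A_l\|$ sum to $\Lambda$. Let $\kappa\ge1$ bound the norm of every product $J_j\cdots J_{i+1}$; one may always take $\kappa=e^\Lambda$. Suppose that blocks with $a_l\le1/4$ can apply $J_l^{-\top}$. For $0<\varepsilon<1$, every block can obtain $\delta_l$ within $\varepsilon\|g\|$ in*
$$O\big((1+\Lambda)\log((2+\Lambda)\kappa/\varepsilon)\big)$$
*forward passes that carry the sample and four vectors.*

### 4.2 Stochastic Adjoint Replay

Randomized truncation [20] removes the bias. Fix $q_0\ge1$, draw an integer $Z\ge0$ with $\Pr(Z\ge i)=2^{-i}$, and run Algorithm 1 with $q=q_0+Z$. In the update pass, replace $v_q$ in the output by
$$\hat\delta_l=v_{q_0}+\sum_{i=1}^Z2^i\,(v_{q_0+i}-v_{q_0+i-1}).\tag{3}$$
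Let $\widehat\nabla f_\xi$ collect the vectors $B_l^\top\hat\delta_l$ and the exact gradient of the head. The expected number of rounds is $q_0+1$.

### 4.3 A Full Pipeline without Staleness

Divide the blocks evenly among workers $k=0,\dots,K-1$, where $K\le L$. The last worker sends its output to the first. A *wave* consists of $K$ fresh samples $i=0,\dots,K-1$ that share one draw of $q$.

In a wave starting at tick $t_0$, worker $k$ handles pass $j$ of sample $i$ at tick
$$t_0+(j-1)K+i+k.$$
Each task receives its input from a task exactly one tick earlier. Worker $k$ has one task at every tick from $t_0+k$ to $t_0+(q+1)K+k-1$.

During the update pass, each worker accumulates its gradient. It applies the update after its last task of the wave, and the next wave starts at $t_0+(q+1)K$. Each worker thus finishes updating just before the next wave reaches it. Once the pipeline has filled, every worker has a task at every tick, and wave $t$ performs exactly
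$$w^{t+1}=w^t-\frac\gamma K\sum_{i=0}^{K-1}\widehat\nabla f_{\xi_{t,i}}(w^t).\tag{4}$$
There is no staleness because gradients become available in the order in which the weights are next needed.

## 5 Convergence Analysis

Let $f=\mathbb E_\xi f_\xi$ and $\nabla f=\mathbb E_\xi\nabla f_\xi$, with independent samples, and let $\Delta=f(w^0)-\inf f<\infty$. The first two assumptions are those of [1].

**Assumption 5.1.** The gradient $\nabla f$ is $\beta$-Lipschitz.

**Assumption 5.2.** For all $\xi$ and $w$, $\|\nabla f_\xi(w)\|^2\le M$.

**Assumption 5.3.** At every iterate and sample, and for all $l$ and $j$,
$$\|\pi_l^j\|\le Q\,4^{-j}\|g\|,\qquad\|g\|^2\sum_{l=0}^L\|B_l\|^2\le\Gamma^2.$$

By Lemma 3.1(i), the first inequality holds with $Q=e^{4\Lambda}$ whenever $\sum_l\|A_l\|\le\Lambda$. The constants $Q$ and $\Gamma$ will enter only through their logarithms.

**Lemma 5.4 (Mean and error).** *For every residual network, $\mathbb E_Z\widehat\nabla f_\xi=\nabla f_\xi$. Under Assumption 5.3, for every value of $Z$,*
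$$\|\widehat\nabla f_\xi-\nabla f_\xi\|\le4^{1-q_0}Q\Gamma .$$

**Theorem 5.5.** *Let Assumptions 5.1–5.3 hold, let $0<\gamma\le1/\beta$, and put*
$$q_0=\max\Big\{1,\Big\lceil\log_4\big(4Q\Gamma\sqrt{K/M}\big)\Big\rceil\Big\}.$$
*Then the iterates (4) satisfy*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w^t)\|^2\le\frac{2\Delta}{\gamma T}+\frac{2\beta\gamma M}{K}.$$
*Counting $F_0$ and the head as blocks, the expected parallel time per sample is $O(q_0^2L/K)$ block operations. Besides the workspace of one block, a worker holds its weights, one gradient accumulator, one sample and $O(q)$ vectors.*

**Remark 5.6.** For small $\varepsilon$, tuning $\gamma$ makes the bound at most $\varepsilon^2$ after
$$O\big(\beta\Delta(M\varepsilon^{-4}+K\varepsilon^{-2})\big)$$
samples. This is the usual guarantee for mini-batch SGD with backpropagation [21]. Theorem 5.6 of [1], which does not need Assumption 5.3, gives $O(dK^4\beta\Delta M\varepsilon^{-4})$ samples. Our extra work per sample is a factor $O(q_0^2)$. When $Q=e^{4\Lambda}$, we have $q_0=O(\Lambda+\log(2+K\Gamma^2/M))$.

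## 6 Optimality

We compare Algorithm 1 with a much larger class of methods. In a *$q$-round forward protocol*, each block knows its own weights and the head knows $g$. Everyone is given all activations $h_0,\dots,h_L$ and a shared random seed.

In each round, blocks $1,\dots,L$ and then the head write, in that order, on a public board. Message lengths are finite and fixed in advance, and each block writes at most $S$ bits in total. Computation and local memory are unlimited.

The estimate $\tilde\delta_l$ may be any function of the final board, the seed, the activations and the weights of blocks $1,\dots,l$. This covers anything that block $l$ could learn in an update pass. At finite precision, FGD is a one-round protocol and Algorithm 1 is a $q$-round protocol.

For a Gaussian network, put $\chi_i=\|D_i\|_F^2/n$ and
$$\mathcal E_{l,q}=\mathbb E\sum_{P\subseteq(l,L],\ |P|\ge q}\ \prod_{i\in P}a_i^2\chi_i .$$

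**Theorem 6.1.** *Consider a Gaussian network, $q\ge1$ and $0\le l\le L$. There is a constant $C$, depending only on $\sum_ia_i$, such that the following hold.*

*(a) Adjoint replay satisfies*
$$\big|\,\mathbb E\|\delta_l^q-\delta_l\|^2-\mathcal E_{l,q}\big|\le C/\sqrt n.$$

*(b) Every $q$-round forward protocol satisfies*
$$\mathbb E\|\tilde\delta_l-\delta_l\|^2\ge\mathcal E_{l,q}-C\sqrt{S+n}/n.$$

*(c) If the protocol is unbiased over its seed for almost every choice of weights and $g$, then*
$$\big(\mathbb E\|\tilde\delta_l\|^2\big)^{1/2}\ge\frac{n\,(\mathcal E_{l,q}-C/\sqrt n)}{C\sqrt{S+n}}.$$

Fix $L$, $q$ and the scales, and let $n\to\infty$. Adjoint replay attains the bound in (b) with $S=O(n\log n)$, and no protocol with $S=o(n^2)$ does better. The quadratic scale is the right one: if the $J_l$ are invertible, one round carrying the full Jacobian finds $\delta_0$, and the update pass recovers every $\delta_l$ as in [8].

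Part (c) explains the random order in (3). If $q$ is fixed, $S=o(n^2)$ and $\mathcal E_{l,q}$ stays bounded away from zero, every unbiased protocol has diverging variance.

**Remark 6.2.** Suppose that $a_i^2\chi_i\to c_i$ in probability for constants $c_i$. Then $\mathbb E\|\delta_0\|^2\to\prod_i(1+c_i)$. The optimal relative mean squared error for $\delta_0$ therefore tends to $\Pr(N\ge q)$, where $N$ is a sum of independent Bernoulli variables with means $c_i/(1+c_i)$. Letting $L$ grow after $n$ gives the following costs for a fixed relative error in $(0,1)$.

| Branch strength $c_i$ | Rounds necessary and sufficient |
|---|---|
| $c/L$ | $\Theta(1)$ |
| $1/i$, the profile produced by normalization [22] | $(1+o(1))\ln L$ |
| $1$ | $(1+o(1))\,L/2$ |

**Corollary 6.3.** *Fix $\Lambda>0$ and $1\le q\le L$, and let $n\to\infty$ with $S=o(n^2)$. Over networks with $\sum_l\|A_l\|\le\Lambda$ and $\|g\|\le1$, every $q$-round forward protocol has worst-case root mean squared error for $\delta_0$ at least*
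$$\tfrac12\big(\Lambda/(3q)\big)^q-o(1).$$
*Consequently, for $\Lambda\ge1$, $\varepsilon\le1/8$ and large $n$, the number of rounds necessary and sufficient for error $\varepsilon$ at every block is*
$$\Theta\left(\min\left\{L,\ \frac{\ln(1/\varepsilon)}{\ln\big(1+\ln(1/\varepsilon)/\Lambda\big)}\right\}\right).$$

## 7 Limitations and Discussion

Adjoint replay asks more of the hardware than AsyncFGD does. Blocks must apply their own transposed Jacobians, the return link carries vectors, and each sample must be replayed with the same weights and internal randomness. If layers can be processed in reverse, checkpointing or a reversible architecture may be cheaper.

The gain is largest for deep networks with weak branches. For a network with a few strong blocks, the bounds give no advantage over $L$ passes. At the branch scale $1/\sqrt L$, we prove depth-independent decay only at initialization and in mean square. Its persistence during training is an assumption. We report no experiments.

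The lower bounds concern one gradient. They do not cover methods that exchange $\Omega(n^2)$ bits over many samples, and they do not bound training time.

## 8 Conclusion

When long paths contribute little, a residual network can be trained at the SGD rate on a one-way pipeline without stored activations or stale weights. Each additional round recovers the paths that are one branch longer. On wide Gaussian networks, no forward protocol with subquadratic communication recovers more.

## A Appendix

Appendices B–E prove the upper bounds. Appendix F contains the communication lemma, and Appendices G and H deduce the lower bounds.

For a random vector $V$, write $\|V\|_{L^2}=(\mathbb E\|V\|^2)^{1/2}$. Let $\mathsf W$ be the quadratic Wasserstein distance, and let $c$ denote absolute constants. Call an $n\times n$ matrix *standard* if its entries are independent $N(0,1/n)$. We use three known facts.

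- **(F1)** Talagrand's inequality [23]: if $\nu=N(0,I/n)$ in any dimension, then $\mathsf W(\rho,\nu)^2\le2\,\mathrm{KL}(\rho\|\nu)/n$ for every law $\rho$.
- **(F2)** The Gaussian Poincaré inequality: a 1-Lipschitz function has variance at most $1/n$ under $N(0,I/n)$.
- **(F3)** A standard matrix has $\mathbb E\|G\|\le2$ and $\Pr(\|G\|>2+t)\le e^{-nt^2/2}$ [24]. With (F2), this gives $\mathbb E\|G\|^2\le9$ and $\mathbb E(\|G\|^2-9)_+^2\le c/n^2$.

## B Proof of Lemma 3.1

(i) Each product of $j$ distinct factors $\|A_i\|$ appears $j!$ times in the expansion of $(\sum_i\|A_i\|)^j$. This gives the first bound. For $j\ge q\ge2\Lambda$, consecutive terms $\Lambda^j/j!$ have ratio at most $1/2$. Their sum is thus at most $2\Lambda^q/q!\le2(e\Lambda/q)^q$.

(ii) Fix $l$. Let $T_i^j$ be the sum of $A_{i_m}\cdots A_{i_1}$ over all sets $\{i_1<\dots<i_m\}\subseteq(l,i]$ with $m\ge j$. For every integer $j$,
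$$T_i^j=T_{i-1}^j+a_iW_iD_iT_{i-1}^{j-1}.$$
The matrix $W_i$ is centered and independent of all other matrices on the right. Also, $\mathbb E\|W_iH\|_F^2=\|H\|_F^2$ for fixed $H$. Hence $t_i^j=\mathbb E\|T_i^j\|_F^2/n$ satisfies
$$t_i^j\le t_{i-1}^j+a_i^2t_{i-1}^{j-1},\qquad t_l^j=\mathbf 1[j\le0].$$
By induction, $t_L^q\le\sum_{|P|\ge q}\prod_{i\in P}a_i^2\le\sum_{j\ge q}\lambda^j/j!$. Finally, $\delta_l-\delta_l^q=(T_L^q)^\top g$, whose expected squared norm is $t_L^q$. ∎

## C Proof of Theorem 4.1

We show by induction on $j$ that round $j$ produces $s_j=\delta_0^j$. In the first round $v_1$ stays zero, so $s_1=g$.

Suppose that $s_i=\delta_0^i$ for all $i<j$. In pass $j$, induction on $l$, and within a block on $i$, shows from (2) that $v_i=\delta_l^i$ after block $l$, for every $i<j$.

If $j\le q$, then $v_j$ starts at zero and receives the increment $-A_l^\top\delta_l^{j-1}$ at block $l$. By (1),
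$$s_j=g+\sum_{l=1}^LA_l^\top\delta_l^{j-1}=\delta_0^j.$$
For $j=q+1$, the statement about the $v_i$ is the theorem. The state consists of $\xi$, $h$, the $s_i$ and the $v_i$. A block performs at most $q-1$ products with $A_l^\top$, one with $B_l^\top$, and one evaluation of $F_l$. ∎

**Rounding.** Round $g$ to a fixed-point grid. Replace each map $v\mapsto A_l^\top v$ by a deterministic map into that grid, and let every such error be at most $\eta$ in norm. Grid additions are exact. The proof above never uses linearity of these maps, so the algorithm computes exactly the solution of the rounded version of (1).

The errors of that solution obey
$$e_l^j\le(L+1)\eta+\sum_{i>l}\|A_i\|e_i^{j-1}.$$
By induction, $e_l^j\le(L+1)\eta\prod_{i>l}(1+\|A_i\|)\le(L+1)\eta e^\Lambda$. Take $\eta=\varepsilon e^{-\Lambda}/(L+1)$ and grid spacing $\eta/\sqrt n$. Every carried adjoint vector is a value of the rounded recursion or a difference of two such values, so its norm is at most $2(e^\Lambda+\varepsilon)$. This gives the stated bit count.

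In a Gaussian network of fixed depth, $\sum_l\|A_l\|\le3\sum_la_l$ and $\|g\|\le2$ except with probability exponentially small in $n$. Taking $\varepsilon=1/n$ and saturating on overflow changes the mean squared error by $o(1)$. It uses $S=O(n\log n)$ bits for fixed $q$ and scales.

## D Proof of Proposition 4.2

Partition the blocks greedily into intervals, each of which is a single block or has $\sum a_l\le1/4$. Any two consecutive intervals have total weight above $1/4$, so there are $m\le8\Lambda+1$ intervals. After one pass to obtain $g$, treat them from last to first.

Consider an interval $(i,j]$, with $\Phi=J_j\cdots J_{i+1}$ and an estimate $u$ of $\delta_j$. If it is a single block, one pass computes $\Phi^\top u$.

Otherwise, a pass can compute $\Phi^{-\top}s=J_j^{-\top}\cdots J_{i+1}^{-\top}s$ in forward order. Moreover,
$$\|I-\Phi^{-\top}\|\le\prod_{i<l\le j}(1-a_l)^{-1}-1\le1/3.$$
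Starting from $s=0$, perform $s\leftarrow s+u-\Phi^{-\top}s$ once per pass. Each pass multiplies $s-\Phi^\top u$ by $I-\Phi^{-\top}$. Since $\|\Phi\|\le2$, after $r$ passes
$$\|s-\Phi^\top u\|\le2\cdot3^{-r}\|u\|.$$
Use $s$ as the estimate of $\delta_i$.

Take $r=\lceil\log_3(8m\kappa^2/\varepsilon)\rceil$. Suppose that all earlier estimates have norm at most $2\kappa\|g\|$. The error at the next boundary is a sum of at most $m$ local errors, each multiplied by a matrix of norm at most $\kappa$. It is therefore at most
$$4m\kappa^23^{-r}\|g\|\le\varepsilon\|g\|/2.$$
The new estimate again has norm at most $2\kappa\|g\|$, which closes the induction.

One more pass per interval propagates $s$ to its blocks and enlarges the error by a factor of at most $4/3$. The total number of passes is $O(mr)$, and the carried vectors are $h$, $u$, $s$ and a propagated copy of $s$. ∎

## E Proofs of Lemma 5.4 and Theorem 5.5

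**Proof of Lemma 5.4.** By Theorem 4.1,
$$\hat\delta_l-\delta_l=\sum_{i\ge1}\big(2^i\mathbf 1[Z\ge i]-1\big)\pi_l^{q_0+i-1}.$$
The sum is finite, and each coefficient has mean zero. Under Assumption 5.3, its norm is at most
$$\sum_{i\ge1}2^i\,Q\,4^{-(q_0+i-1)}\|g\|=4^{1-q_0}Q\|g\|.$$
Multiply by $\|B_l\|$, square, and sum over $l$. ∎

**Proof of Theorem 5.5.** Condition on $w^t$, and let $V$ be the average in (4). By Lemma 5.4, its mean given the samples is the exact batch gradient. Thus $\mathbb EV=\nabla f(w^t)$ and
$$\mathbb E\|V-\nabla f(w^t)\|^2\le M/K+(4^{1-q_0}Q\Gamma)^2\le2M/K.$$
Smoothness and $\gamma\le1/\beta$ give
$$\mathbb Ef(w^{t+1})\le f(w^t)-\frac\gamma2\|\nabla f(w^t)\|^2+\frac{\beta\gamma^2M}K.$$
Taking expectations and summing over $t$ proves the convergence bound.

The first worker spends $(q+1)K$ ticks on a wave. During these ticks, every worker is in that wave or the preceding one, whose order we call $q'$. Each tick costs $O((q+q')L/K)$ block operations. Since $\mathbb Eq^2=O(q_0^2)$, a wave of $K$ samples takes expected time $O(q_0^2L)$. The memory bound follows from Theorem 4.1 and Section 4.3. ∎

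## F Long Paths Cannot Be Predicted

In this section, indices follow the order in which matrices act on $g$.

**Lemma F.1.** *Consider a deterministic board protocol whose participants have independent inputs. Suppose that $m$ of them hold standard matrices $G_1,\dots,G_m$ and each write at most $S$ bits, and that another holds $g\sim N(0,I/n)$. In every round, these participants write in the order $G_m,\dots,G_1,g$. For fixed matrices $H_j$ with $\|H_j\|\le1$, put*
$$z_0=g,\qquad z_j=G_j^\top H_jz_{j-1}.$$
*If there are at most $m$ rounds, the final board $\Pi$ satisfies*
$$\big\|\mathbb E[z_m\mid\Pi]\big\|_{L^2}\le c\,m\,3^m\sqrt{S+n}/n.$$
*The same bound holds after conditioning also on inputs of the other participants.*

**Proof.** Add silent rounds so that there are exactly $m$.

The event that the board has a given prefix is a product of sets, one for each input. A participant's set changes only when that participant writes. Consequently, given the prefix, the inputs are independent, and each has its original law restricted to its set. This is the usual *rectangle property*, and it reduces the last assertion to the first.

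Let $\mathcal F_0$ be trivial. For $j\ge1$, let $\mathcal F_j$ be generated by the first $j$ rounds together with $g,G_1,\dots,G_{j-1}$. Let $\mu_j$ be the law of $z_j$ given $\mathcal F_j$. Define
$$\sigma_0=1,\qquad\sigma_j=\sigma_{j-1}\frac{\|H_j\|_F}{\sqrt n}\le1,\qquad\nu_j=N(0,\sigma_j^2I/n).$$
Put $\omega_j=\mathsf W(\mu_j,\nu_j)$ and $\epsilon_j=\|\omega_j\|_{L^2}$, so that $\epsilon_0=0$. We bound $\epsilon_j$ in terms of $\epsilon_{j-1}$.

*Step 1: the speaking order.* Let $\mathcal A$ be generated by $\mathcal F_{j-1}$ and the board up to and including the round-$j$ message of the owner of $G_j$. Let $\rho$ be the law of $G_j$ given $\mathcal A$. The rectangle property has two consequences.

- The law of $G_j$ given $\mathcal F_j$ is also $\rho$, because its owner does not write again in round $j$.
- The law of $z_{j-1}$ given $\mathcal A$ is still $\mu_{j-1}$. Indeed, given $\mathcal F_{j-1}$, this vector depends only on $G_{j-1}$, or on $g$ when $j=1$. The owner of that input has not yet written in round $j$.

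Define the $\mathcal A$-measurable function
$$\Psi(z)=\mathsf W\big(\mathrm{Law}_{G\sim\rho}(G^\top H_jz),\ \nu_j\big).$$
Since $z_{j-1}$ is $\mathcal F_j$-measurable, the first consequence gives $\omega_j=\Psi(z_{j-1})$. The function $\Psi$ is Lipschitz with constant $\theta=(\mathbb E_\rho\|G\|^2)^{1/2}$.

Using the second consequence, couple $\mu_{j-1}$ optimally with $\nu_{j-1}$, conditionally on $\mathcal A$. This gives
$$\epsilon_j\le\|\Psi(\zeta)\|_{L^2}+\|\theta\,\omega_{j-1}\|_{L^2},\tag{5}$$
where $\zeta\sim\nu_{j-1}$ is independent of $\mathcal A$.

*Step 2: a fresh Gaussian vector.* The other inputs are independent of $G_j$. Together with the at most $S$ bits written by the owner of $G_j$, they determine $\mathcal A$. Hence
$$\mathbb E\,\mathrm{KL}\big(\rho\,\|\,\mathrm{Law}(G_j)\big)=I(G_j;\mathcal A)\le S\ln2\le S.$$
By (F1), we can couple $G\sim\rho$ with a matrix $G'$ that is standard given $\mathcal A$, so that $\mathbb E\|G-G'\|_F^2\le2S/n$.

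Take $\zeta$ independent of this coupling and put $v=H_j\zeta$. Since $\mathbb Evv^\top\preceq I/n$,
$$\mathbb E\|(G-G')^\top v\|^2\le2S/n^2.$$
Given $\mathcal A$ and $v$, the vector $G'^\top v$ has law $N(0,\|v\|^2I/n)$. This law is within Wasserstein distance $\big|\|v\|-\sigma_j\big|$ of $\nu_j$. Since $\sigma_j^2=\mathbb E\|v\|^2$, (F2) gives
$$\mathbb E(\|v\|-\sigma_j)^2=2\sigma_j(\sigma_j-\mathbb E\|v\|)\le2\,\mathrm{Var}\|v\|\le2/n.$$
Therefore
$$\|\Psi(\zeta)\|_{L^2}\le\sqrt{2S}/n+\sqrt{2/n}.\tag{6}$$

*Step 3: the inherited error.* For fixed $u$, we have $\mathbb E\|G_i^\top u\|^4\le3\|u\|^4$. Also $\mathbb E\|g\|^4\le3$, so $\mathbb E\|z_{j-1}\|^4\le3^j$. Comparing both laws with the point mass at zero gives
$$\omega_{j-1}\le\mathbb E[\|z_{j-1}\|^2\mid\mathcal F_{j-1}]^{1/2}+1,$$
and hence $\mathbb E\omega_{j-1}^4\le8(3^j+1)$.

Now $\theta^2\le9+\mathbb E[(\|G_j\|^2-9)_+\mid\mathcal A]$. The Cauchy–Schwarz and Jensen inequalities, with (F3), yield
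$$\mathbb E[\theta^2\omega_{j-1}^2]\le9\epsilon_{j-1}^2+c\,3^j/n.\tag{7}$$

Combining (5)–(7), we obtain $\epsilon_j\le3\epsilon_{j-1}+c\,3^j\sqrt{S+n}/n$. Thus $\epsilon_m\le c\,m\,3^m\sqrt{S+n}/n$. As $\nu_m$ is centered, $\|\mathbb E[z_m\mid\mathcal F_m]\|\le\omega_m$. The board is $\mathcal F_m$-measurable, so Jensen's inequality finishes the proof. ∎

## G Proof of Theorem 6.1

**Separating the forward pass.** We use standard Gaussian conditioning. Let $u_i$ be the unit vector in the direction of $\phi_i(h_{i-1})$, or a fixed unit vector if the latter is zero. With new independent vectors $\eta_i\sim N(0,I/n)$, put
$$r_i=W_iu_i,\qquad G_i=W_i+(\eta_i-r_i)u_i^\top.$$
Given all earlier layers, $r_i\sim N(0,I/n)$, the matrix $G_i$ is standard, and the two are independent. This joint law does not depend on the earlier layers. Hence all the $r_i$, all the $G_i$ and $g$ are mutually independent.

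The field $\mathcal H=\sigma(r_1,\dots,r_L)$ determines every $h_i$, $u_i$ and $D_i$. Given $\mathcal H$, the matrix
$$W_i=G_i(I-u_iu_i^\top)+r_iu_i^\top$$
is a function of $G_i$.

For a path $P$ of length $m$, put $a_P=\prod_{i\in P}a_i$. Let $Y_P$ be $X_P$ with each $W_i$ replaced by $G_i$. Make the replacements one at a time, which writes $X_P-Y_P$ as a sum of $m$ terms. In each term, use $\mathbb E_g\|Hg\|^2=\|H\|_F^2/n$. Then bound the changed factor in Frobenius norm and the others in operator norm. Given the earlier layers, $\mathbb E\|W_i-G_i\|_F^2=2$, and both $W_i$ and $G_i$ are standard. Successive conditioning and (F3) give
$$\|X_P-Y_P\|_{L^2}\le a_P\,m\,3^{m-1}\sqrt{2/n}.\tag{8}$$

**Orthogonality.** If $P\ne P'$, some $G_i$ occurs in exactly one of $Y_P$ and $Y_{P'}$. Changing its sign shows that $\mathbb E\langle Y_P,Y_{P'}\rangle=0$. For fixed $v$, we have $\mathbb E[\|D_i^\top G_i^\top v\|^2\mid\mathcal H]=\chi_i\|v\|^2$. Therefore
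$$\|Y_P\|_{L^2}^2=\mathbb E\prod_{i\in P}a_i^2\chi_i\le a_P^2.$$

Write $U=\delta_l^q$ and $R=\delta_l-\delta_l^q$. All sums over paths below are controlled by
$$\sum_Pa_P\,6^{|P|}\le\exp\Big(6\sum_ia_i\Big).$$
Orthogonality and (8) imply
$$\|U\|_{L^2},\ \|R\|_{L^2}\le C,\qquad|\mathbb E\langle U,R\rangle|\le\frac C{\sqrt n},\qquad\big|\|R\|_{L^2}^2-\mathcal E_{l,q}\big|\le\frac C{\sqrt n}.\tag{9}$$
The last inequality is part (a).

**Applying the communication lemma.** Let $\mathcal G$ be generated by $\mathcal H$, the seed, the board and $G_1,\dots,G_l$. The estimate $\tilde\delta_l$ is $\mathcal G$-measurable.

Fix $\mathcal H$ and the seed. The protocol is then deterministic, with independent inputs $G_i$ and $g$. Every path in $R$ lies in $(l,L]$ and has length $m\ge q$. Its matrices act on $g$ in the reverse of their speaking order.

Lemma F.1 therefore applies, with $H_1=I$ and the other $H_j$ given by the intervening matrices $D_i^\top$. The final factor $D_i^\top$ has norm at most one. We obtain
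$$\big\|\mathbb E[Y_P\mid\mathcal G]\big\|_{L^2}\le c\,a_P\,m\,3^m\sqrt{S+n}/n.$$
Summing over paths and using (8) gives
$$\tau:=\big\|\mathbb E[R\mid\mathcal G]\big\|_{L^2}\le C\sqrt{S+n}/n.\tag{10}$$

**Part (b).** Conditional expectation minimizes mean squared error, so
$$\mathbb E\|\tilde\delta_l-\delta_l\|^2\ge\|U+R\|_{L^2}^2-\big\|\mathbb E[U+R\mid\mathcal G]\big\|_{L^2}^2\ge\|U+R\|_{L^2}^2-(\|U\|_{L^2}+\tau)^2.$$
Expand the squares and apply (9), (10) and $\tau\le\|R\|_{L^2}\le C$.

**Part (c).** We may assume $\|\tilde\delta_l\|_{L^2}<\infty$. The vector $R$ is determined by the weights and $g$, so unbiasedness gives
$$\mathcal E_{l,q}-\frac C{\sqrt n}\le\mathbb E\langle\delta_l,R\rangle=\mathbb E\langle\tilde\delta_l,R\rangle=\mathbb E\big\langle\tilde\delta_l,\mathbb E[R\mid\mathcal G]\big\rangle\le\tau\|\tilde\delta_l\|_{L^2}.$$
Now apply (10). ∎

## H Proof of Corollary 6.3

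Take a Gaussian network in which every $\phi_i$ is the identity. Set $a_i=\Lambda/(3q)$ for $q$ blocks and $a_i=0$ for the others. Then $\mathcal E_{0,q}=(\Lambda/(3q))^{2q}$. Halve $g$, which divides this error by four. The resulting network lies in the stated class with probability $1-o(1)$, by (F3) and the concentration of $\|g\|$.

Suppose that a protocol has root mean squared error at most $\varepsilon$ throughout the class. Project its output onto the ball of radius $e^\Lambda$, which does not increase its error on the class. The fourth moment of $\|\delta_0\|$ is bounded in $n$, so networks outside the class contribute $o(1)$ to the mean squared error. Theorem 6.1(b) now gives
$$\varepsilon^2\ge\tfrac14\big(\Lambda/(3q)\big)^{2q}-o(1).$$

For the second assertion, let $r(\Lambda,t)>\Lambda$ solve $r\ln(r/\Lambda)=t$. Then $r=t/u$, where $ue^u=t/\Lambda$. The inequalities $e^u-1\le ue^u\le e^{2u}-1$ show that
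$$\frac t{\ln(1+t/\Lambda)}\le r(\Lambda,t)\le\frac{2t}{\ln(1+t/\Lambda)}.$$

By the bound just proved, a protocol needs either $q>L$ or $q\ge r(\Lambda/3,\ln(1/(2\varepsilon)))$. By Lemma 3.1(i) and Theorem 4.1,
$$\min\big\{L+1,\ \lceil r(e\Lambda,\ln(4/\varepsilon))\rceil\big\}$$
rounds give error at most $\varepsilon/2$, which leaves $\varepsilon/2$ for rounding. For $\Lambda\ge1$ and $\varepsilon\le1/8$, both quantities have the stated order. ∎
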